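\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\dist}{\operatorname{dist}}
\title{Joint Schur decomposition: logarithmic precision from a\\ resolvent bound on one matrix, and a square-root law\\ for the first vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can the logarithmic precision that suffices for one Schur decomposition also triangularise a second, commuting matrix? Let $A,B$ be complex matrices of order $n$ and norm at most one. Suppose that the resolvent of $B$ has norm at most $Kr^{-m}$ at distance at least $r$ from its spectrum, for $0<r\le1$, and that $\|AB-BA\|\le K^{-C}(\delta/n)^{Cm}$ for a universal constant $C$. No spectral assumption is made on $A$. Given $m$ and $K$, our randomised floating-point algorithm finds a joint Schur decomposition to tolerance $\delta$ with probability at least $1-p$. It uses $O(\Lambda)$ mantissa bits and $O(n^3\Lambda^2)$ operations, where $\Lambda=m\log(n/\delta)+\log(K/p)$. The exponent in the commutator condition has the optimal order in $m$. For the first Schur vector we remove the resolvent assumption and determine the optimal order in $n$. A commutator of norm at most $(\delta/8)^{8\lceil\sqrt n\rceil}$ guarantees a common eigenvector with residuals at most $\delta$, and the exponent $\sqrt n$ cannot be improved beyond a constant factor. This replaces the exponent $n$ in a theorem of Bernstein from 1971. For the complete decomposition of an unrestricted pair, our bounds place the exponent between the orders $\sqrt n$ and $n$.
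\end{abstract}

\section{Introduction}

Two commuting matrices can be made upper triangular by one unitary change of basis. The pairs of diagonal entries are their joint eigenvalues, which explains the use of this decomposition for polynomial systems and multiparameter eigenvalue problems. For a single matrix, Colbrook \cite{Colbrook} proved that $O(\log(n/\delta))$ mantissa bits give backward error $\delta$, at fixed failure probability and nearly cubic cost. His algorithm begins with a random perturbation that ignores every matrix commuting with the input. If the input is zero, for instance, the resulting basis tells us nothing about the second matrix. Can the basis be corrected afterwards, at the same precision?

Rounding destroys exact commutativity, so we allow a small commutator $[A,B]=AB-BA$. The issue is how small it must be. A condition of the form
\begin{equation}\label{eq:wish}
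 \|[A,B]\|\le(\delta/n)^c
\end{equation}
survives rounding to $O(c\log(n/\delta))$ bits. We show that $c$ is controlled by the better behaved of the two matrices, however defective the other may be.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\sigma(B)$ for the spectrum. A \emph{contraction} has norm at most one. For an integer $m\ge1$ and $K\ge1$, we say that $B$ has \emph{type} $(m,K)$ if
\begin{equation}\label{eq:type}
 \|(zI-B)^{-1}\|\le Kr^{-m}
 \quad\text{whenever }0<r\le1\text{ and }\dist(z,\sigma(B))\ge r.
\end{equation}
Normal matrices have type $(1,1)$. A matrix with Jordan blocks of order at most $m$ and a Jordan basis of condition number $\kappa$ has type $(m,m\kappa)$. A contraction with minimal polynomial $\prod_{j=1}^m(z-\lambda_j)$ has type $(m,2^m)$, whatever its conditioning, because
\[
 (zI-B)^{-1}=\sum_{j=1}^m\frac{(B-\lambda_1I)\cdots(B-\lambda_{j-1}I)}{(z-\lambda_1)\cdots(z-\lambda_j)}.
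\]
In particular, every contraction has type $(n,2^n)$.

The arithmetic model is that of \cite{Colbrook}. Each real operation has relative error at most $u=2^{-b}$, where $b$ is the mantissa length. There is no overflow or underflow, and randomness comes from fair bits.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a randomised floating-point algorithm with the following property. Let $A,B\in\C^{n\times n}$ be contractions and let $0<\delta,p<1/2$. Suppose that $B$ has type $(m,K)$, with $m,K$ given, and that
\begin{equation}\label{eq:hyp}
 \|[A,B]\|\le K^{-C}(\delta/n)^{Cm}.
\end{equation}
Put $\Lambda=m\log(n/\delta)+\log(K/p)$. Every execution uses at most $C\Lambda$ mantissa bits and $Cn^3\Lambda^2$ operations. With probability at least $1-p$, the algorithm returns $Q$ and exactly upper triangular $T_A,T_B$ such that
\begin{equation}\label{eq:target}
 \|A-QT_AQ^*\|\le\delta,\qquad\|B-QT_BQ^*\|\le\delta,\qquad\|Q^*Q-I\|\le\delta.
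\end{equation}
\end{theorem}

When $m$ is bounded and $K$ is polynomial in $n/\delta$, the precision and work have the same orders as for one matrix. For an unrestricted pair, the theorem gives \eqref{eq:wish} with $c=O(n)$.

The first column of $Q$ needs much less. A \emph{common $\delta$-eigenvector} is a unit vector $v$ with $\|Av-\lambda v\|\le\delta$ and $\|Bv-\mu v\|\le\delta$ for some $\lambda,\mu\in\C$.

\begin{theorem}\label{thm:sqrt}
Let $0<\delta<1$. If contractions $A,B\in\C^{n\times n}$ satisfy $\|[A,B]\|\le(\delta/8)^{8\lceil\sqrt n\rceil}$, then they have a common $\delta$-eigenvector.
\end{theorem}

One family of examples shows that both exponents have the right order.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ be an integer, $n=2k^2$ and $0<\delta\le n^{-4}$. There are real contractions $A,B$ of order $n$ with
\[
 A^{2k}=B^{2k}=0,\qquad\|[A,B]\|=\delta^{(k+3)/8},
\]
that have no common $\delta$-eigenvector. For this pair, \eqref{eq:target} has no solution with tolerance $\delta/5$.
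\end{theorem}

Here $B$ has type $(m,m)$ with $m=2k$. Letting $\delta\to0$ shows that the exponent of $\delta$ in \eqref{eq:hyp} must be at least $m/16$. For the dependence on dimension, let $\varepsilon(n,\delta)$ be the infimum of $\|[A,B]\|$ over pairs of contractions of order at most $n$ with no common $\delta$-eigenvector. Theorem~\ref{thm:sqrt}, and Theorem~\ref{thm:lower} with $k=\lfloor\sqrt{n/2}\rfloor$, give
\[
 (\delta/8)^{8\lceil\sqrt n\rceil}\le\varepsilon(n,\delta)\le\delta^{\sqrt n/12}
 \qquad(n\ge8,\ 0<\delta\le n^{-4}).
\]

We do not know whether an exponent of order $\sqrt n$ suffices for the complete decomposition of an unrestricted pair. Also, our lower bounds concern the size of the commutator, or of a discarded block. They are not lower bounds on the mantissa length of every algorithm for exactly commuting inputs.

\subsection{Exponentiation, averaging and capacity}

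Suppose first that $B^m=0$, and let $U$ be any Schur basis of $A$. The basis $e^{sB}U$ triangularises $e^{sB}Ae^{-sB}$. Since $e^{sB}$ is a polynomial of degree less than $m$, this matrix stays close to $A$ until $|s|$ reaches a negative power of $\|[A,B]\|$. The conditioning of $A$ plays no part in this estimate. Meanwhile, the lower triangular part of $B$, in the orthonormalised basis, measures the speed at which the leading subspaces move with $s$. A holomorphic family of subspaces with polynomial growth must move slowly on most of a large disc. A random large $s$ therefore makes both matrices nearly triangular. For general $B$, we apply this correction inside each cluster of its eigenvalues.

The square root in Theorem~\ref{thm:sqrt} comes from balancing two possibilities. If $B-zI$ is nearly singular but has fewer than $k$ small singular values, a gap among them gives a common approximate eigenvector. If this happens for no $z$, the characteristic polynomial is very small throughout a pseudospectrum of $B$. A capacity estimate then gives a polynomial of degree $O(n/k)$ that nearly annihilates $B$, and its factors lead to the required vector.

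Section~\ref{sec:kernels} collects the arithmetic facts. Sections~\ref{sec:flow} and~\ref{sec:clusters} analyse the exponential step and the clusters, and Section~\ref{sec:algorithm} proves Theorem~\ref{thm:main}. Section~\ref{sec:first} proves Theorem~\ref{thm:sqrt}. Section~\ref{sec:example} proves Theorem~\ref{thm:lower} and shows that an accurate split of an exactly commuting pair can be impossible to continue.

\subsection{Relation to earlier work}

We use Colbrook's algorithm \cite{Colbrook} as a subroutine. It builds on the regularisation of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS}. We also borrow from \cite{Colbrook} the device of bounding a function of a diagonal block by the same function of the full triangular matrix.

Bernstein \cite{Bernstein} obtained a common $\delta$-eigenvector from a commutator of order $\delta^n$. His result allows an eigenvalue of one matrix to be prescribed, whereas Theorem~\ref{thm:sqrt} chooses both eigenvalues. The first and last steps of our proof are elementary arguments of this kind, and either alone gives an exponent of order $n$. The improvement comes from the capacity estimate that links them.

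Pearcy and Shields \cite{PS} showed that, if one matrix is Hermitian, the pair is within $O(\sqrt{n\|[A,B]\|})$ of a commuting pair. This is the closest precedent for the one-sided hypothesis in Theorem~\ref{thm:main}. We allow both matrices to be defective, but our triangular factors need not commute exactly. The examples of Voiculescu \cite{Voiculescu} and Choi \cite{Choi}, which like ours are built from shifts, exclude dimension-free bounds on the distance to commuting pairs. Their commutators are of order $1/n$, so they do not exclude \eqref{eq:wish} with a fixed $c$.

Corless, Gianni and Trager \cite{CGT} use clustered and reordered Schur forms for commuting matrices. He, Kressner and Plestenjak \cite{HKP} analyse random linear combinations for semisimple joint eigenvalues. The QR factorisation of a matrix exponential is the classical solution of the Toda flow \cite{Symes}. Our averaging estimate is an elementary case of the first main theorem for holomorphic curves \cite{Ahlfors}, applied to that flow in complex time.

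\section{Arithmetic and nested subspaces}\label{sec:kernels}

We call the following algorithm \textsc{Schur}.

\begin{theorem}[{Colbrook \cite[Theorem 1.1]{Colbrook}}]\label{thm:colbrook}
For a contraction $Y$ of order $n$ and $0<t,q<1/2$, a randomised algorithm using $O(\log(n/(tq)))$ mantissa bits and $O(n^3\log^2(n/(tq)))$ operations returns $Q$ and an exactly upper triangular $T$. With probability at least $1-q$, they satisfy $\|Y-QTQ^*\|\le t$ and $\|Q^*Q-I\|\le t$.
\end{theorem}

Whenever these two inequalities hold with $t\le1/4$, the unitary polar factor $W$ of $Q$ satisfies
\begin{equation}\label{eq:polar}
 \|Q-W\|\le t,\qquad\|Y-WTW^*\|\le5t.
\end{equation}
Indeed, each singular value $\sigma$ of $Q$ has $|\sigma-1|\le|\sigma^2-1|\le t$, and $\|T\|\le(1+t)/(1-t)\le5/3$.

We use the standard normwise error bounds, of the form $n^{O(1)}u$, for matrix products, plane rotations and Householder QR \cite[Chapters 3 and 19]{Higham}. In particular, the computed QR basis is within $n^{O(1)}u$ of an exact unitary factor of a matrix at relative distance $n^{O(1)}u$ from the input.

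Two adjacent unequal diagonal entries of a triangular matrix are exchanged by the rotation whose first column is proportional to $(t_{12},t_{22}-t_{11})^T$. This vector is computed with relative error $O(u)$. We copy the two diagonal entries and store the subdiagonal zero exactly. Any reordering by such exchanges thus costs $O(n^3)$ operations and has relative backward error $n^{O(1)}u$.

For a nonsingular $Z$ of order $n\ge2$, let $P_l$ be the orthogonal projector onto the span of its first $l$ columns, and define
\[
 \beta(Y;Z)=\max_{1\le l<n}\|(I-P_l)YP_l\|.
\]
This is a seminorm in $Y$, bounded by $\|Y\|$. It vanishes when $Z^{-1}YZ$ is upper triangular.

\begin{lemma}[Nested subspaces]\label{lem:beta}
If $Z$ is unitary, the strictly lower triangular part of $Z^*YZ$ has Frobenius norm at most $\sqrt n\,\beta(Y;Z)$. If $Z$ is nonsingular and $\|\Delta\|\|Z^{-1}\|<1$, then
\[
 \beta(Y;Z+\Delta)\le\beta(Y;Z)+2\|Y\|\|\Delta\|\|Z^{-1}\|.
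\]
\end{lemma}
\begin{proof}
The part of column $l$ below the diagonal has norm at most $\|(I-P_l)YP_l\|$, which proves the first claim. Let $\widetilde P_l$ be the projectors for $Z+\Delta$. A unit vector $Zc$ in the range of $P_l$ is within $\|\Delta\|\|Z^{-1}\|$ of $(Z+\Delta)c$. The two projectors have equal rank, so $\|P_l-\widetilde P_l\|=\|(I-\widetilde P_l)P_l\|\le\|\Delta\|\|Z^{-1}\|$.
\end{proof}

\section{A random exponential step}\label{sec:flow}

For $R>0$, let $S_R$ be the square $\{s\in\C:|\Re s|,|\Im s|\le R/2\}$.

\begin{lemma}[Averaging]\label{lem:flow}
Let $X,N\in\C^{n\times n}$, and let $U$ be unitary with $U^*XU$ upper triangular. Suppose that $\|e^{sN}\|\le G$ for $|s|\le2R$. Then
\begin{equation}\label{eq:flowX}
 \beta(X;e^{sN}U)\le RG^2\|[X,N]\|\qquad(s\in S_R).
\end{equation}
If $s$ is uniformly distributed on $S_R$, then
\begin{equation}\label{eq:flowN}
 \mathbb E\,\beta(N;e^{sN}U)^2\le\frac{2n^2\log G}{R^2}.
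\end{equation}
\end{lemma}
\begin{proof}
We have $\beta(e^{sN}Xe^{-sN};e^{sN}U)=0$ and
\[
 e^{sN}Xe^{-sN}-X=\int_0^se^{tN}[N,X]e^{-tN}\,dt.
\]
This gives \eqref{eq:flowX}.

Fix $l<n$. Let $V(s)$ consist of the first $l$ columns of $e^{sN}U$, and put $\varphi=\log\det(V^*V)$. Since $V$ is holomorphic and $V'=NV$, differentiation gives
\[
 \partial\bar\partial\varphi
 =\operatorname{tr}\bigl((V^*V)^{-1}V'^*(I-P_l)V'\bigr)
 =\|(I-P_l)NP_l\|_F^2.
\]
Also $\varphi(0)=0$, and $\varphi\le2l\log G$ on $|s|=2R$. The Laplacian is $4\partial\bar\partial$, so Jensen's formula yields
\[
 \frac2\pi\int_{|s|<2R}\log\frac{2R}{|s|}\,\|(I-P_l)NP_l\|_F^2\,d^2s\le2l\log G.
\]
On $S_R$ the logarithm is at least $\log(2\sqrt2)>1$. The mean of $\|(I-P_l)NP_l\|_F^2$ over $S_R$ is therefore at most $\pi l(\log G)/R^2$. Summing over $l$ proves \eqref{eq:flowN}.
\end{proof}

The growth bound $G$ enters \eqref{eq:flowN} only through its logarithm. We can therefore allow $G$ to be a large power of $R$, at the cost of a smaller commutator in \eqref{eq:flowX}.

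\section{Parameters, clusters and diagonal blocks}\label{sec:clusters}

For $n=1$ it suffices to round the two scalars, so assume $n\ge2$. Let $\theta$ be the largest power of two not exceeding $\delta^2/(2^{14}n^4)$, and set
\begin{gather*}
 M=\min\Bigl\{2n,\ m+\Bigl\lceil\frac{\log K}{\log(1/\theta)}\Bigr\rceil\Bigr\},\\
 R=\theta^{-1},\qquad h=\theta^3,\qquad\Gamma=\theta^{-4M},\qquad\eta=\theta^{20M},\qquad J=24M.
\end{gather*}
Then $M\log(1/\theta)=O(m\log(n/\delta)+\log K)$. For a large enough universal $C$, condition \eqref{eq:hyp} implies $\|[A,B]\|\le\eta$. Since $B$ has both types $(m,K)$ and $(n,2^n)$,
\begin{equation}\label{eq:reduced}
 \|(zI-B)^{-1}\|\le r^{-M}\quad\text{if }0<r\le\theta\text{ and }\dist(z,\sigma(B))\ge r.
\end{equation}

\begin{lemma}[Clustered Schur form]\label{lem:clusters}
Let $W$ be unitary, and let
\[
 A_1=W^*(A+F_A)W,\qquad B_1=W^*(B+F_B)W,\qquad\|F_A\|,\|F_B\|\le\eta.
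\]
Suppose that $B_1$ is upper triangular and that its diagonal is divided into contiguous clusters, of diameter at most $2nh$ and mutual distance at least $h/2$. For this partition, let $X$ and $L$ be the block diagonal and strictly block lower parts of $A_1$. Form $N$ from the block diagonal part of $B_1$ by shifting each block so that its first diagonal entry is zero. Then
\[
 \|N^j\|\le\Gamma\theta^{2j}\quad(j\ge0),\qquad
 \|L\|\le6n\Gamma^2\eta,\qquad
 \|[X,N]\|\le30n\Gamma^2\eta.
\]
\end{lemma}
\begin{proof}
Put $r=h/(32n)$, so that $2\theta^4\le r\le\theta$. If $\dist(z,\sigma(B))\ge r$, then \eqref{eq:reduced} bounds the resolvent of $B$ by $\Gamma/2$. A Neumann series bounds that of $B+tF_B$ by $\Gamma$ for $0\le t\le1$. By continuity, each component of the union of the open $r$-discs about $\sigma(B)$ contains an eigenvalue of $B_1$. Every eigenvalue of $B$ is thus within $2nr=h/16$ of $\sigma(B_1)$. It follows that
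\begin{equation}\label{eq:resB1}
 \|(zI-B_1)^{-1}\|\le\Gamma\quad\text{if }\dist(z,\sigma(B_1))\ge h/8.
\end{equation}
The resolvent of a diagonal block is a block of the full resolvent, so it obeys the same bound.

To enclose any collection of clusters, we use the boundary of the union of the discs of radius $h/8$ about their eigenvalues. This contour has length less than $2\pi$, excludes the other clusters, and lies in the region \eqref{eq:resB1}. For one cluster, it stays within $3nh\le\theta^2$ of each eigenvalue in that cluster. Cauchy's formula gives the bound on $N^j$.

The commutator $D=[A_1,B_1]$ has norm at most $6\eta$. Split all matrices into two blocks at a boundary between clusters. With the evident notation, $D_{21}=A_{21}B_{11}-B_{22}A_{21}$. Integrating around $\sigma(B_{11})$ gives
\[
 A_{21}=\frac1{2\pi\mathrm i}\oint(zI-B_{22})^{-1}D_{21}(zI-B_{11})^{-1}\,dz,
 \qquad\|A_{21}\|\le6\Gamma^2\eta.
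\]
The nonzero part of each block column of $L$ is a submatrix of some such $A_{21}$. This proves the bound on $L$. Finally, $[X,N]$ is the block diagonal part of $[A_1-L,B_1]$, whose norm is at most $6\eta+4\|L\|$.
\end{proof}

\section{The algorithm: precision, probability and work}\label{sec:algorithm}

Every call to \textsc{Schur} below uses tolerance $\eta/20$ and failure probability $p/(4n)$. A call that exceeds its operation bound is stopped, and failure is reported.

\medskip\noindent\textbf{Algorithm.}
\begin{enumerate}
\item Apply \textsc{Schur} to $B$. Link two diagonal entries of the result if their computed distance is at most $h$. Reorder so that the connected components are contiguous, obtaining a basis $Q_1$ and a triangular matrix $B_1$.
\item Form $A_1=\fl(Q_1^*AQ_1)$, and define $X,N$ as in Lemma~\ref{lem:clusters}. Apply \textsc{Schur} to each block of $X/2$. Assemble the bases into a block diagonal matrix $\widehat U$.
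\item Make at most $\lceil\log_2(2/p)\rceil$ independent trials as follows.
\begin{enumerate}
\item Divide $S_R$ into squares of side $uR$. Let $\widehat s$ be the lower-left corner of one chosen uniformly.
\item Compute $Q_1\bigl(\sum_{j=0}^J(\widehat sN)^j/j!\bigr)\widehat U$ using Horner's rule. Let $Q$ be its Householder QR basis.
\item Compute $Q^*AQ$ and $Q^*BQ$. If both strictly lower triangular parts have computed Frobenius norm at most $\delta/4$, return $Q$ and the upper triangular parts $T_A,T_B$.
\end{enumerate}
\item If no trial is accepted, report failure.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $u=\theta^{C_1M}$, where $C_1$ is a sufficiently large universal integer. There are at most $n+1$ calls to \textsc{Schur}, so all succeed with probability at least $1-p/2$. Condition on their outputs in this event.

\emph{The first two steps.}
By \eqref{eq:polar} and the stability of reordering, there is a unitary $W$ with $\|Q_1-W\|\le\eta/10$ for which $A_1,B_1$ have the form required in Lemma~\ref{lem:clusters}. Distances are computed with relative error $O(u)$, so the clusters also meet its hypotheses. Applying \eqref{eq:polar} to the blocks gives a block diagonal unitary $U$ and a matrix $X'$ such that
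\[
 \|\widehat U-U\|\le\eta,\qquad\|X'-X\|\le\eta,\qquad U^*X'U\text{ is upper triangular}.
\]
Since $\|N\|\le4$, we have $\|[X',N]\|\le38n\Gamma^2\eta$. The bound on the powers of $N$ gives $\|e^{sN}\|\le\Gamma e^{2\theta}\le2\Gamma$ for $|s|\le2R$.

\emph{An exact trial.}
Choose $s$ uniformly in the small square selected in step 3(a). Then $s$ is uniform on $S_R$. Put $Z=We^{sN}U$. Because $e^{sN}U$ is block diagonal, $\beta(\,\cdot\,;e^{sN}U)$ vanishes on strictly block upper triangular matrices and on block diagonal matrices with scalar blocks. Lemmas~\ref{lem:flow} and~\ref{lem:clusters} therefore give
\begin{align*}
 \beta(A;Z)&\le2\eta+\|L\|+4R\Gamma^2\|[X',N]\|\le160nR\Gamma^4\eta\le\theta^2,\\
 \beta(B;Z)&\le\eta+\beta(N;e^{sN}U).
\end{align*}
As $M\le2n$, we have $\log(2\Gamma)\le9n/\theta$. The right-hand side of \eqref{eq:flowN} is then at most $18n^3\theta$. By Markov's inequality, with probability at least $1/2$,
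\begin{equation}\label{eq:good}
 \beta(N;e^{sN}U)\le6n^{3/2}\theta^{1/2}\le\frac{3\delta}{64\sqrt n}.
\end{equation}

\emph{Rounding in a trial.}
The omitted terms of $e^{sN}$ have total norm at most $\Gamma\sum_{j>J}\theta^j/j!\le\Gamma\theta^J=\eta$. Each of the $J$ Horner steps amplifies earlier errors by at most $8R$. Hence the replacement of $s$ by $\widehat s$, together with all rounding in step 3(b), changes the factored matrix by at most $n^{O(1)}J(8R)^{J+1}u$. This is at most $\eta$ for a suitable $C_1$. Including the errors in $Q_1$ and $\widehat U$, we obtain a unitary $\widetilde Q$ and an upper triangular $\widetilde R$ with
\[
 Z+\Delta=\widetilde Q\widetilde R,\qquad\|\Delta\|\le10\Gamma\eta,\qquad\|Q-\widetilde Q\|\le\eta.
\]
Here $\|\Delta\|\|Z^{-1}\|\le20\Gamma^2\eta\le\theta^2$. On the event \eqref{eq:good}, Lemma~\ref{lem:beta} bounds both $\beta(A;\widetilde Q)$ and $\beta(B;\widetilde Q)$ by
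\[
 \frac{3\delta}{64\sqrt n}+3\theta^2\le\frac{\delta}{16\sqrt n}.
\]
The strictly lower parts of $\widetilde Q^*A\widetilde Q$ and $\widetilde Q^*B\widetilde Q$ then have Frobenius norm at most $\delta/16$. The products computed in step 3(c) differ from these matrices by at most $4\eta$, including input rounding. The trial is therefore accepted.

Conversely, every accepted trial satisfies $\|A-\widetilde QT_A\widetilde Q^*\|\le\delta/2+4\eta$, and so $\|T_A\|\le2$. It follows that $\|A-QT_AQ^*\|\le\delta/2+9\eta<\delta$. The same argument applies to $B$, and $\|Q^*Q-I\|\le3\eta$. Thus \eqref{eq:target} holds. All trials are rejected with conditional probability at most $p/2$, so the total failure probability is at most $p$.

\emph{Cost.}
Both $\log(1/u)$ and $\log(n/(\eta p))$ are $O(\Lambda)$, which gives the precision bound. The cubes of the block orders sum to at most $n^3$, so the calls to \textsc{Schur} cost $O(n^3\Lambda^2)$. Reordering costs $O(n^3)$. Each of the $O(\Lambda)$ trials costs $O(Jn^3)=O(n^3\Lambda)$ operations and uses $O(\Lambda)$ random bits. All loops have fixed caps, so the bounds hold on every execution.
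\end{proof}

\section{The first Schur vector}\label{sec:first}

We first show how to lower the degree of a polynomial that is small on a neighbourhood of a compact set. We use one fact from potential theory. If $\chi$ is monic of degree $n$, then $\{z:|\chi(z)|\le\rho^n\}$ has logarithmic capacity $\rho$ \cite[Theorem 5.2.5]{Ransford}. Thus every probability measure $\nu$ on this set satisfies
\begin{equation}\label{eq:energy}
 \iint\log|z-z'|\,d\nu(z)\,d\nu(z')\le\log\rho.
\end{equation}

\begin{lemma}[Degree reduction]\label{lem:fekete}
Let $E\subset\C$ be an infinite compact set, let $r,\rho>0$, and let $\chi$ be monic of degree $n$. Suppose that $|\chi(z)|\le\rho^n$ whenever $\dist(z,E)\le r$. For each $\ell\ge2$ there is a monic polynomial $q$ of degree $\ell-1$, with roots in $E$, such that $\max_E|q|\le\rho^\ell/r$.
\end{lemma}
\begin{proof}
Choose Fekete points $z_1,\dots,z_\ell\in E$, which maximise $V=\prod_{i\ne j}|z_i-z_j|$. Put $q_i(z)=\prod_{j\ne i}(z-z_j)$. Maximality gives $\max_E|q_i|=|q_i(z_i)|$, and the product of these numbers is $V$.

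Let $\nu$ be the average of the uniform probability measures on the circles $|z-z_i|=r$. The mean of $\log|z-z'|$ is $\log r$ when both points range over the same circle. By subharmonicity, it is at least $\log|z_i-z_j|$ when they range over circles $i\ne j$. Hence \eqref{eq:energy} gives $\log V+\ell\log r\le\ell^2\log\rho$. Some $q_i$ therefore has maximum modulus at most $V^{1/\ell}\le\rho^\ell/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Set $k=\lceil\sqrt n\rceil$, $\ell=8k$ and $\tau=(\delta/8)^\ell$. Suppose that there is no common $\delta$-eigenvector. Write $s_1(z)\le\dots\le s_n(z)$ for the singular values of $B-zI$.

\emph{Small singular values occur in groups.}
Suppose that $s_j(z)\le\delta$. Let $P$ project orthogonally onto the first $j$ right singular vectors. Let $x$ be a unit eigenvector of the compression of $A$ to the range of $P$, with eigenvalue $\lambda$. Since $\|(B-zI)x\|\le\delta$, we must have
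\[
 \|(I-P)Ax\|=\|Ax-\lambda x\|>\delta.
\]
In particular $j<n$, and
\[
 \delta s_{j+1}\le\|(B-zI)Ax\|\le s_j+\tau.
\]
Consequently $s_{j+1}+\tau\le(2/\delta)(s_j+\tau)$. If $s_1(z)\le\tau$, induction gives
\[
 s_j(z)\le\tau(2/\delta)^k\le\sqrt\tau\le\delta\qquad(1\le j\le k).
\]
Such a $z$ has $|z|\le2$, so the remaining singular values are at most three. The characteristic polynomial $\chi$ of $B$ therefore satisfies
\begin{equation}\label{eq:chi}
 |\chi(z)|\le\rho^n\quad\text{whenever }s_1(z)\le\tau,\qquad\rho=3\tau^{k/(2n)}.
\end{equation}

\emph{A polynomial of low degree nearly annihilates $B$.}
Put $r=\tau/4$. In a square grid of mesh $r$, let $E$ be the union of the closed squares that meet $\{s_1\le r\}$. The function $s_1$ is $1$-Lipschitz, so $s_1\le(2+\sqrt2)r<\tau$ within distance $r$ of $E$. By \eqref{eq:chi}, Lemma~\ref{lem:fekete} applies and gives a polynomial $q$ of degree $\ell-1$.

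The spectrum of $B$ lies in the interior of $E$. Each boundary edge of $E$ belongs to an omitted square, so the resolvent has norm at most $1/r$ there. As $E$ lies in the disc of radius two, it has at most $4\pi/r^2$ squares, and its boundary has length at most $16\pi/r$. Cauchy's formula and $k^2\ge n$ now give
\begin{equation}\label{eq:qB}
 \|q(B)\|\le\frac{8\rho^\ell}{r^3}\le512\cdot3^\ell\tau=512(3/8)^\ell\delta^\ell\le\delta^\ell,
\end{equation}
where the last inequality uses $\ell\ge8$.

\emph{One factor supplies the vector.}
Let $z_1,\dots,z_{\ell-1}$ be the roots of $q$. Choose a unit vector $v_0$ with $Av_0=\lambda v_0$, and put $v_j=(B-z_jI)v_{j-1}$. By \eqref{eq:qB}, there is a first $j\ge1$ with $\|v_j\|\le\delta^j$, and $j<\ell$. Then $\|v_{j-1}\|\ge\delta^{j-1}$, so
\[
 \|(B-z_jI)v_{j-1}\|\le\delta\|v_{j-1}\|.
\]
Each factor $B-z_iI$ has norm at most three. Moving $A$ past these factors gives
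\[
 \|(A-\lambda I)v_{j-1}\|\le\ell3^\ell\tau\le\delta^\ell\le\delta\|v_{j-1}\|.
\]
After normalisation, $v_{j-1}$ is a common $\delta$-eigenvector. This is a contradiction.
\end{proof}

\section{Sharpness and the failure of deflation}\label{sec:example}

Consider two commuting weighted shifts on a square array, with weights increasing along rows and columns. An approximate common eigenvector must have its largest entry at the final corner. We remove this possibility by joining two arrays so that each final corner leads into the other array. The joining weights decrease rapidly along the edges, which keeps the commutator small.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $w=\delta^{1/(8k)}$. Take an orthonormal basis $f_{x,y},g_{x,y}$, where $0\le x,y<k$. For $x<k-1$ and every $y$, define
\begin{align*}
 Af_{x,y}&=w^{2k-x+2y}f_{x+1,y},&Af_{k-1,y}&=w^{k^2+1-(k-2)y}g_{0,y},\\
 Ag_{x,y}&=w^{k-x+2y}g_{x+1,y},&Ag_{k-1,y}&=0.
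\end{align*}
For $y<k-1$ and every $x$, define
\begin{align*}
 Bg_{x,y}&=w^{2k-y+2x}g_{x,y+1},&Bg_{x,k-1}&=w^{k^2+1-(k-2)x}f_{x,0},\\
 Bf_{x,y}&=w^{k-y+2x}f_{x,y+1},&Bf_{x,k-1}&=0.
\end{align*}
Each matrix is a direct sum of $k$ weighted shifts of order $2k$, with weights below one. Both are therefore contractions, and $A^{2k}=B^{2k}=0$. The exchange $f_{x,y}\leftrightarrow g_{y,x}$ interchanges $A$ and $B$.

\emph{The commutator.}
If $x,y<k-1$, both $AB$ and $BA$ send $f_{x,y}$ to $w^{3k+x+y+2}f_{x+1,y+1}$. If $y<k-1$, both send $f_{k-1,y}$ to $w^{(k+1)^2-(k-1)y}g_{0,y+1}$. If $x<k-1$, both annihilate $f_{x,k-1}$. At the remaining corner,
\[
 ABf_{k-1,k-1}=0,\qquad BAf_{k-1,k-1}=w^{k^2+3k}f_{0,0}.
\]
The symmetry gives the corresponding identities for the vectors $g_{x,y}$. Thus $\|[A,B]\|=w^{k^2+3k}=\delta^{(k+3)/8}$.

\emph{The residuals.}
At every basis vector, one of the two shifts has outgoing weight $w^e$, with $e\le4k$, and incoming weight $w^{e+1}$ or zero. By symmetry it suffices to check this at $f_{x,y}$:
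\[
\begin{array}{lccl}
 \text{position}&\text{shift}&e&\text{incoming weight}\\ \hline
 x<k-1&A&2k-x+2y&w^{e+1},\text{ or }0\text{ if }x=0\\
 x=k-1,\ y<k-1&B&3k-2-y&w^{e+1}\\
 x=y=k-1&A&3k-1&w^{e+1}
\end{array}
\]
In the second row with $y=0$, the incoming edge starts at $g_{k-1,k-1}$.

Let $v$ be a unit vector, and consider a coordinate of largest modulus $a\ge1/(\sqrt2k)$. Let $Y$ be the shift selected there. Take any $\lambda\in\C$ and put $r=\|Yv-\lambda v\|$. The residuals at the next coordinate along this shift, and at the chosen coordinate, give respectively
\[
 w^ea\le|\lambda|a+r,\qquad|\lambda|a\le w^{e+1}a+r.
\]
Hence $2r\ge w^{4k}(1-w)a$. Since $\delta\le8^{-4}<\exp(-8)$, we have $1-w\ge1-\exp(-1/k)\ge1/(2k)$. For every unit $v$ and all $\lambda,\mu$, it follows that
\begin{equation}\label{eq:residual}
 \max\{\|Av-\lambda v\|,\|Bv-\mu v\|\}\ge\frac{\sqrt\delta}{6k^2}>\delta.
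\end{equation}
The last inequality uses $\sqrt\delta\le1/(4k^4)$. Finally, if \eqref{eq:target} held with tolerance $\delta/5$, then by \eqref{eq:polar} the first column of the polar factor of $Q$ would be a common $\delta$-eigenvector.
\end{proof}

For a single matrix, a split with a small lower-left block can always be continued, because each diagonal block has its own Schur form. This fails for pairs, even when they commute exactly. We show it by realising the preceding example as an approximate quotient of commuting shifts, following the idea of Rota's model \cite{Rota}.

\begin{corollary}[A split that cannot be continued]
Let $k\ge5$, $n=18k^2$ and $0<\delta\le n^{-4}$. There are exactly commuting contractions $X,Y$ of order $n$ and a unitary matrix $(Z_1\ Z_2)$ such that
\[
 \|Z_2^*XZ_1\|,\ \|Z_2^*YZ_1\|\le\delta^{k/8},
\]
while the blocks $Z_2^*XZ_2$ and $Z_2^*YZ_2$, of order $2k^2$, have no common $\delta$-eigenvector.
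\end{corollary}
\begin{proof}
Let $A,B$ be the pair above, and put $\varepsilon=\delta^{(k+3)/8}\le\delta$. Take a new orthonormal basis $F_{a,b},G_{a,b}$, where $0\le a,b<3k$, and write $\bar a=\min\{a,k-1\}$. Let $X$ shift $F_{a,b}$ to $F_{a+1,b}$. Its weight is that of $A$ at $f_{a,\bar b}$ if $a<k-1$, one if $k-1\le a<3k-1$, and zero if $a=3k-1$. Let $Y$ shift the second index in the same way, using the weights of $B$ at $f_{\bar a,b}$. Make the same definitions with $G,g$ in place of $F,f$.

These contractions commute. For $a,b<k-1$ this is the interior identity checked above. If $a\ge k-1$, the weights of $X$ do not depend on $b$, and those of $Y$ do not depend on $a$. The case $b\ge k-1$ is symmetric.

Define a linear map $\Pi$ by
\[
 \Pi F_{a,b}=A^{a-\bar a}B^{b-\bar b}f_{\bar a,\bar b},\qquad
 \Pi G_{a,b}=A^{a-\bar a}B^{b-\bar b}g_{\bar a,\bar b}.
\]
Its columns have norm at most one and include an orthonormal basis. Thus $\|\Pi\|\le5k$ and $\Pi\Pi^*\ge I$. Put $E_X=\Pi X-A\Pi$ and $E_Y=\Pi Y-B\Pi$. In each column, the two terms differ only by moving one factor past at most $2k$ others. This remains true at the outer edges because $A^{2k}=B^{2k}=0$. Each column therefore has norm at most $2k\varepsilon$, and
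\[
 \|E_X\|,\|E_Y\|\le9k^2\varepsilon\le\delta^{k/8}.
\]

Let $Z_1,Z_2$ be orthonormal bases of $\ker\Pi$ and its orthogonal complement. Then $\Pi=SZ_2^*$, where $\|S\|\le5k$ and $\|S^{-1}\|\le1$. Consequently
\[
 Z_2^*XZ_1=S^{-1}E_XZ_1,\qquad S(Z_2^*XZ_2)=AS+E_XZ_2,
\]
and likewise for $Y$ and $B$. The first identity bounds the lower-left blocks. If the trailing blocks had a common $\delta$-eigenvector $x$, the second would show that $Sx/\|Sx\|$ has residuals for $A$ and $B$ at most
\[
 5k\delta+9k^2\varepsilon\le10k^2\delta<\frac{\sqrt\delta}{6k^2}.
\]
This contradicts \eqref{eq:residual}.
\end{proof}

\end{document}
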